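# Privacy Amplification by Retraining Has a Floor: The Case of Gaussian Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model that is repeatedly refitted on its own samples drifts away from its original training data, so one may hope that it eventually reveals nothing about them. We settle this question for centered Gaussian generators in dimension $d$, refitted $n$ times on $T$ samples each. Retraining does amplify differential privacy, but only down to a floor: the last model is as revealing as $\Theta(T/n+\min(T,d))$ samples from the first. In high dimensions we obtain the exact privacy profile of every generation. For $T\ge d$, the floor is worth $d/3$ samples. In every dimension, we identify the information that survives infinitely many generations and show that no linearly equivariant pipeline with outputs of the same rank erases more. As a consequence, a private equivariant algorithm needs $\Omega(d^{3/2}/\varepsilon)$ records to output any full-rank covariance, however inaccurate. A coordinate-dependent correction of the learner removes the floor.

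## 1. Introduction

*Privacy amplification* occurs when randomness hidden from an adversary makes a release more private than post-processing alone would guarantee. Synthetic data is a natural source of such randomness. For linear generators, Pierquin et al. (2025, 2026) proved that releasing samples can be more private than releasing the generator.

Synthetic data is also used to train new models, whose samples train further models. This loop degrades the original distribution (Shumailov et al., 2024), and it has been proposed as a tool for unlearning (Scholten et al., 2025). Yet experiments show that distilled models can leak their teachers' training data (Jagielski et al., 2023). How much privacy is gained from $n$ rounds of retraining, and does the privacy loss tend to zero? To our knowledge this is open even for Gaussian generators: we know of no upper bound better than the one-round bound, and of no lower bound that persists as $n$ grows.

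**Summary of Main Contributions.** We start from a generator $N(0,\Sigma)$ on $\mathbb R^d$, where $\Sigma$ depends on sensitive data. Each generation is fitted by maximum likelihood to $T$ samples from the previous one. Only generation $n$ is released.

*(1) Tight Amplification Bounds and an Exact Privacy Profile.* Theorem 4.1 replaces $T$ by $T/n+\min(T,d)$ in the one-round privacy guarantee, for all $n,T,d$. Theorem 4.2 shows that this order is optimal and gives the exact constant in high dimensions. For $T\ge d$, generation $n$ has the privacy profile of $d\,m_n$ samples from the original generator, where

$$
m_n=\underbrace{\frac13}_{\text{Floor}}+\underbrace{\frac{4\pi^2}{3}\int_0^\infty x^2\rho_n(x)^3\,dx}_{\text{Transient}}. \tag{1}
$$

Here $\rho_n$ is the limiting spectral density of generation $n$ started from the identity. The transient term vanishes as $n\to\infty$.

*(2) The Limit of Amplification.* What survives infinitely many generations is exactly the nested sequence of subspaces spanned by $\min(T,d)$ samples of the original generator (Theorem 5.1). The same information survives every linearly equivariant pipeline with outputs of that rank. This gives a sample-size lower bound for private algorithms that needs no accuracy assumption (Theorem 5.3). Equivariance is the cause of the floor: a learner that treats the coordinates in a fixed order can forget completely (Theorem 5.4).

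## 2. Review of Literature

**Privacy of Synthetic Samples.** One generation of our process is the Gaussian sampling mechanism of Alabi et al. (2023), a relative of the Johnson–Lindenstrauss mechanism of Blocki et al. (2012). Its privacy cost grows with $T$. Pierquin et al. (2025) obtain amplification for a limited number of samples from a privately trained linear generator. Pierquin et al. (2026) extend this to unlimited samples when the parameters are bounded. These works concern a single round of sampling.

**Amplification by Iteration.** Hiding intermediate iterates amplifies privacy for noisy contractions (Feldman et al., 2018) and uniformly mixing Markov kernels (Balle et al., 2019). The retraining kernel is neither. Our upper bound adapts the idea of spreading a shift over many steps, in the coupling form of Arnaudon et al. (2006) and Altschuler & Chewi (2023).

**Private Covariance Estimation.** Accurate private estimation in spectral norm needs about $d^{3/2}$ records (Kamath et al., 2022; Narayanan, 2023), and this order is attained up to logarithms (Brown et al., 2023). Theorem 5.3 uses the tracing and score arguments of Dwork et al. (2015) and Cai et al. (2023), with symmetry in place of accuracy.

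**Products of Random Matrices.** Furstenberg (1963) identified the Poisson boundary of a symmetric space with a flag manifold, and Raugi (1977) treats more general groups. The boundary identifications behind Theorems 5.1 and 5.4 are instances of this classical theory, for which we give short direct proofs. Our contribution is the privacy analysis, in particular at a finite number of generations. The cubic integral in (1) is a multiplicative analogue of free Fisher information (Voiculescu, 1993). Its derivation involves rotationally invariant denoising, as studied by Ledoit & Péché (2011) and Bun et al. (2016).

## 3. Theoretical Setup

**Notations.** We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $\mathrm{TV}$ for total variation distance. The symbol $\lesssim$ hides absolute constants. For positive-definite $\Sigma,\Sigma'$, set

$$
\Delta:=\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}),\qquad \operatorname{dist}(\Sigma,\Sigma'):=\|\Delta\|_F .
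$$

This is the geodesic distance for the line element $\|\Sigma^{-1/2}\,d\Sigma\,\Sigma^{-1/2}\|_F$. It is invariant under $\Sigma\mapsto A\Sigma A^\top$ for invertible $A$.

> **Retraining Process.** Start from $\Sigma_0=\Sigma\succ0$. For $j\ge1$, draw $x_{j,1},\dots,x_{j,T}$ independently from $N(0,\Sigma_{j-1})$ and set
> $$\Sigma_j=\frac1T\sum_{i=1}^T x_{j,i}x_{j,i}^\top. \tag{2}$$
> The law of $\Sigma_n$ is denoted $P^n_\Sigma$.

The adversary sees $\Sigma_n$, or equivalently unlimited samples from it, and no earlier generation. The rank of $\Sigma_n$ is $\min(T,d)$ for all $n\ge1$. Call $W$ a *standard Wishart matrix* if $W\sim P^1_I$. Then $LWL^\top\sim P^1_{LL^\top}$ for every $d\times d$ matrix $L$.

> **Privacy Profile.** For laws $P,Q$ and $\varepsilon\ge0$, let
> $$\delta_\varepsilon(P,Q):=\sup_E\max\{P(E)-e^\varepsilon Q(E),\;Q(E)-e^\varepsilon P(E)\}.$$

An algorithm is $(\varepsilon,\delta)$-differentially private if $\delta_\varepsilon\le\delta$ for its output laws on any two datasets that differ in one record. We think of $\Sigma,\Sigma'$ as the generators fitted to two such datasets. Post-processing cannot increase $\delta_\varepsilon$, so $\delta_\varepsilon(P^n_\Sigma,P^n_{\Sigma'})$ is non-increasing in $n$.

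The pair $N(0,1),N(\mu,1)$ has profile

$$
G_\mu(\varepsilon)=\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\Phi(-\mu/2-\varepsilon/\mu),
$$

where $\Phi$ is the standard normal distribution function. This is the profile of $\mu$-Gaussian differential privacy (Dong et al., 2022).

## 4. Exact Privacy Characterization

Proofs for this section are in Appendix A.

### 4.1. Warm-up: Synthetic Labels Only

Suppose first that only labels are regenerated. Fix a design $X\in\mathbb R^{T\times d}$ of full column rank. Each generation is fitted by least squares to the previous model's labels plus $N(0,\sigma^2I)$ noise. Dohmatob et al. (2024, Appendix A.2) show that the noise accumulates additively, so that

$$
w_n\sim N\big(w,\;n\sigma^2(X^\top X)^{-1}\big).
$$

Two initial models $w,w'$ therefore give the profile $G_\mu$ with $\mu^2=\|X(w-w')\|^2/(n\sigma^2)$. Generation $n$ is worth $T/n$ samples, and the privacy loss vanishes. In process (2), where the noise has the shape of the current model, this law holds only up to about $T/d$ generations.

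### 4.2. Main Result I: A General Amplification Bound

**Theorem 4.1.** *Let $n,T,d\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Put*

$$
\Lambda:=\log(2/\delta),\qquad M:=\frac Tn+\min(T,d)+\Lambda .
$$

*If $\operatorname{dist}(\Sigma,\Sigma')\le\varepsilon/(70\sqrt{M\Lambda})$, then $\delta_\varepsilon(P^n_\Sigma,P^n_{\Sigma'})\le\delta$.*

The one-round guarantee has $T+\Lambda$ in place of $M$. For $T\ge d\ge\Lambda$, retraining thus increases the tolerated sensitivity by a factor of order $\sqrt{\min(n,T/d)}$.

### 4.3. The High-Dimensional Regime

For exact constants, we work in the limit

$$
d,T\to\infty,\qquad \frac dT\to\phi\in(0,\infty),\qquad \sqrt d\,\|\Delta\|_F\to\theta\in(0,\infty),\qquad \operatorname{tr}\Delta\to0. \tag{3}
$$

The last condition follows from the others if $\Sigma'-\Sigma$ has rank $o(d)$. This covers changing one record in an empirical covariance. No assumption is made on the spectrum of $\Sigma$.

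Let $\rho_n$ be the $n$-fold free multiplicative convolution of the Marchenko–Pastur law with mean $1$ and variance $\phi$. It has mean $1$, variance $n\phi$, and support in $[0,(1+\sqrt\phi)^{2n}]$. By multiplicativity of the $S$-transform (Nica & Speicher, 2006), the function $w(z):=\int y(z-y)^{-1}\rho_n(dy)$ satisfies

$$
z\,w=(1+w)(1+\phi w)^n,\qquad \operatorname{Im}z>0. \tag{4}
$$

On $(0,\infty)$ the law $\rho_n$ has a density, also written $\rho_n(x)$. Define

$$
\kappa:=\min(1,1/\phi),\qquad m_\infty:=\frac{1-(1-\kappa)^3}{3}.
$$

### 4.4. Main Result II: Analytic Formula for the Privacy Profile

**Theorem 4.2.** *Fix $n\ge1$ and $\varepsilon\ge0$. In the limit (3),*

$$
\delta_\varepsilon(P^n_\Sigma,P^n_{\Sigma'})\to G_\mu(\varepsilon),\qquad \mu^2=\frac{\theta^2m_n}{2},
$$

*where*

$$
m_n:=m_\infty+\frac{4\pi^2}{3}\int_0^\infty x^2\rho_n(x)^3\,dx. \tag{5}
$$

*Moreover,*

$$
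m_n\ge\frac1{n\phi},\qquad 0\le m_n-m_\infty\lesssim\frac{\kappa(1+1/\phi)^2}{n^2}. \tag{6}
$$

For $n=1$, formula (5) evaluates to $m_1=1/\phi$, so $d\,m_1\sim T$. This is why we read $d\,m_n$ as an equivalent number of samples. Since $m_\infty\ge\kappa/3$, this number is asymptotically at least $\frac14(T/n+\min(T,d))$. The dependence on $n,T,d$ in Theorem 4.1 is therefore optimal up to an absolute constant.

**Many Samples per Generation.** If $T\ge d$, then $m_\infty=1/3$, whatever the value of $\phi$. Consider $\Sigma'=\Sigma+xx^\top/N$, where $x$ is a typical record, with $x^\top\Sigma^{-1}x\sim d$, and $N$ is of order $d^{3/2}$. Every generation then admits a membership test with asymptotic parameter

$$
\mu\ge\frac{d^{3/2}}{\sqrt6\,N}.
$$

**Few Samples per Generation.** If $T<d$, then $m_\infty/m_1=1-\kappa+\kappa^2/3$. When $T/d$ is small, all later generations together add almost no privacy to the first.

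## 5. The Case of Infinitely Many Generations

We now explain the floor, in every dimension. Proofs for this section are in Appendix B.

> **Flag of a Generator.** Let $\Sigma$ have rank at least $k$, and draw $y_1,\dots,y_k$ independently from $N(0,\Sigma)$. Their *flag* is
> $$F=(F_1,\dots,F_k),\qquad F_j=\operatorname{span}(y_1,\dots,y_j).$$
> Its law is denoted $\nu^k_\Sigma$.

A randomized map $\mathcal K$ from positive-definite to positive-semidefinite matrices is *equivariant* if $\mathcal K(A\Sigma A^\top)$ has the law of $A\mathcal K(\Sigma)A^\top$ for every invertible $A$. Process (2) is equivariant, with any schedule of sample sizes. So is the following pipeline:

1. Draw at least $d$ samples and whiten them with a uniformly rotated whitening matrix.
2. Train an arbitrary generative model on them, for any number of generations.
3. Undo the whitening and report the second-moment matrix of a synthetic dataset.

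### 5.1. Main Result III: What Survives Retraining

**Theorem 5.1.** *Let $k=\min(T,d)$.*

*(a) If $\mathcal K$ is equivariant and its output has rank at least $k$, then a flag drawn from $\mathcal K(\Sigma)$ has law exactly $\nu^k_\Sigma$.*

*(b) There are randomized maps $\mathcal S_n$, not depending on $\Sigma$, with the following property. For every $\Sigma\succ0$ and $F\sim\nu^k_\Sigma$, the total variation distance between the law of $\mathcal S_n(F)$ and $P^n_\Sigma$ tends to zero.*

*Consequently, for all $\Sigma,\Sigma'\succ0$ and $\varepsilon\ge0$,*

$$
\lim_{n\to\infty}\delta_\varepsilon(P^n_\Sigma,P^n_{\Sigma'})
=\delta_\varepsilon(\nu^k_\Sigma,\nu^k_{\Sigma'})
=\inf_{\mathcal K}\delta_\varepsilon\big(\mathcal K(\Sigma),\mathcal K(\Sigma')\big), \tag{7}
$$

*where the infimum is over the maps in (a). At $\varepsilon=0$, this value is positive unless $\Sigma'$ is a multiple of $\Sigma$.*

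Plain retraining is thus, in the limit, the best equivariant amplifier. By averaging, (a) and (b) also hold when $\Sigma$ is random. They therefore describe the limit when the initial generator comes from an arbitrary private training algorithm with positive-definite output.

**Corollary 5.2.** *In the limit (3), with $k=\min(T,d)$, we have $\delta_\varepsilon(\nu^k_\Sigma,\nu^k_{\Sigma'})\to G_\mu(\varepsilon)$ with $\mu^2=\theta^2m_\infty/2$. The same limit holds for $\delta_\varepsilon(P^n_\Sigma,P^n_{\Sigma'})$ whenever $n\to\infty$ with $d$, at any rate.*

### 5.2. A Lower Bound Without Accuracy

Now let $\mathcal A$ map $N$ records in $\mathbb R^d$ to a positive-semidefinite matrix. Call it equivariant if $\mathcal A(Ax_1,\dots,Ax_N)$ has the law of $A\,\mathcal A(x_1,\dots,x_N)A^\top$ for every invertible $A$. It may abstain by returning $0$.

**Theorem 5.3.** *Let $d\ge2$ and $1\le k\le d$. Suppose that $\mathcal A$ is equivariant and that, on independent standard Gaussian records, its output has rank at least $k$ with probability at least $1/2$. If $\mathcal A$ is $(\varepsilon,\delta)$-differentially private with $0<\varepsilon\le1$, $\delta\le1$ and $\delta\log(e/\delta)\le\varepsilon/d$, then*

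$$
N\ge\frac{d\sqrt k}{72\,\varepsilon}.
$$

An equivariant pipeline that produces a spanning synthetic dataset therefore needs $\Omega(d^{3/2}/\varepsilon)$ records, no matter how degraded its output is.

### 5.3. Breaking the Symmetry to Remove the Floor

Maximum likelihood regresses each coordinate $i$ on coordinates $1,\dots,i-1$, and estimates the residual variance by $\mathrm{RSS}_i/T$. Consider the learner that keeps these regressions but uses $\mathrm{RSS}_i/(T-i-1)$. If the sample covariance has Cholesky factorization $LL^\top$, this learner returns

$$
LC^2L^\top,\qquad C^2=\operatorname{diag}\Big(\frac{T}{T-i-1}\Big)_{i\le d}. \tag{8}
$$

**Theorem 5.4.** *Let $T\ge d+2$, and let $\widetilde P^n_\Sigma$ be the law of generation $n$ under learner (8). Then $\mathrm{TV}(\widetilde P^n_\Sigma,\widetilde P^n_{\Sigma'})\to0$ for all $\Sigma,\Sigma'\succ0$.*

For $T\gg d$, the two learners differ by a factor $1+O(d/T)$ per generation. Only the second forgets its starting point.

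## 6. Concluding Remarks

Retraining a Gaussian generator amplifies privacy for about $T/d$ generations and then stalls. Further generations keep degrading the model while protecting its training data very little. Poor sample quality is therefore not evidence of privacy or of unlearning.

The upper bounds and exact formulae concern centered Gaussian generators, whereas the lower bounds cover all equivariant pipelines. Operations that break equivariance, such as adding a fixed ridge or rounding, are outside their scope. Theorem 5.4 gives no rate, and the best trade-off between forgetting and accuracy for non-equivariant learners remains open.

---

# Appendix

## A. Proofs for Finitely Many Generations

### A.1. Proof of Theorem 4.1 (Amplification Bound)

Write $D=\operatorname{dist}(\Sigma,\Sigma')$ and $\alpha=1+2\Lambda/\varepsilon\le3\Lambda/\varepsilon$. The hypothesis and $M\ge\Lambda$ give

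$$
\alpha D\le\frac3{70},\qquad \alpha MD^2\le\frac{3\varepsilon}{4900}. \tag{9}
$$

Let $R_\alpha$ be the Rényi divergence of order $\alpha$. If $R_\alpha(P\|Q)\le\varepsilon/2$, then $P(E)\le e^\varepsilon Q(E)+\delta/2$ for all events $E$ (Mironov, 2017).

**One generation.** Let $f(x)=\log(\alpha e^{-x}+1-\alpha)$. Direct integration gives

$$
(\alpha-1)R_\alpha\big(N(0,e^x)\,\|\,N(0,1)\big)=-\tfrac12\big(f(x)+\alpha x\big).
$$

We have $f(0)=0$ and $f'(0)=-\alpha$. For $|x|\le1/(4\alpha)$,

$$
|f''(x)|=\frac{\alpha(\alpha-1)e^{-x}}{(\alpha e^{-x}+1-\alpha)^2}\le4\alpha(\alpha-1),
$$

so this divergence is at most $\alpha x^2$. Simultaneous diagonalization, additivity and post-processing give

$$
\operatorname{dist}(A,B)\le a\le\frac1{4\alpha}\quad\Longrightarrow\quad R_\alpha(P^1_A\|P^1_B)\le T\alpha a^2. \tag{10}
$$

If $T<88d$ or $T<64\Lambda$, then $T\le88M$, and (9)–(10) prove the theorem.

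Otherwise, by post-processing we may replace $n$ by $\min(n,\lfloor T/(88d)\rfloor)$, keeping the original $M$. We then have

$$
88nd\le T,\qquad 64\Lambda\le T,\qquad T/n\le176M.
$$

**Coupling.** Put $a=2D/n$, $X_0=\Sigma$ and $Y_0=\Sigma'$. At step $j$, move from $Y_{j-1}$ along the geodesic towards $X_{j-1}$ by a distance $a$, stopping if $X_{j-1}$ is reached. Write the resulting point as $Le^{A}L^\top$, where $X_{j-1}=LL^\top$ and $A$ is symmetric. Draw a fresh standard Wishart matrix $W_j$ and set

$$
X_j=LW_jL^\top,\qquad Y_j=Le^{A/2}W_je^{A/2}L^\top .
$$

Then $X_n\sim P^n_\Sigma$. Given $Y_0,\dots,Y_{j-1}$, the law of $Y_j$ is a mixture of laws $P^1_B$ with $\operatorname{dist}(B,Y_{j-1})\le a$. Bound (10) is preserved under such mixtures, by convexity of $t\mapsto t^\alpha$. Adaptive composition therefore gives

$$
R_\alpha\big(\operatorname{Law}(Y_n)\,\|\,P^n_{\Sigma'}\big)\le nT\alpha a^2\le704\,\alpha MD^2\le\varepsilon/2. \tag{11}
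$$

**The two processes meet.** Let $D_j=\operatorname{dist}(X_j,Y_j)$ and $\eta_j=\|W_j^{1/2}-I\|_{op}$. The path $s\mapsto e^{sA/2}W_je^{sA/2}$ has constant speed

$$
\tfrac12\big\|W_j^{-1/2}AW_j^{1/2}+W_j^{1/2}AW_j^{-1/2}\big\|_F .
$$

In an eigenbasis of $W_j^{1/2}$, with eigenvalues $\sigma_p$, the entry $A_{pq}$ is multiplied here by $\frac12(\sigma_p/\sigma_q+\sigma_q/\sigma_p)$. Hence, if $\eta_j<1$,

$$
D_j\le\Gamma_j\,(D_{j-1}-a)_+,\qquad \Gamma_j:=\frac{1+\eta_j^2}{1-\eta_j^2}. \tag{12}
$$

The independent variables $r_j=(\sqrt T\eta_j-\sqrt d)_+$ satisfy $\mathbb P(r_j>r)\le2e^{-r^2/2}$ (Davidson & Szarek, 2001). Thus $\mathbb Ee^{r_j^2/4}\le3$. By Markov's inequality, with probability at least $1-\delta/2$,

$$
T\sum_j\eta_j^2\le2nd+8n\log3+8\Lambda\le11nd+8\Lambda\le T/4 .
$$

On this event $\prod_j\Gamma_j\le\frac43e^{1/4}<2$. By (12), the quantity $D_j/\prod_{i\le j}\Gamma_i$ then decreases by at least $a/2=D/n$ per step until it reaches zero. So $X_n=Y_n$.

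Together with (11), this gives $P^n_\Sigma(E)\le e^\varepsilon P^n_{\Sigma'}(E)+\delta$. Exchanging $\Sigma$ and $\Sigma'$ completes the proof. ∎

### A.2. Properties of the Limiting Spectrum

Fix $n$ and write $\rho=\rho_n$. For a polynomial $f$ and $\eta>0$, define

$$
\partial f(x,y)=\frac{x+y}2\cdot\frac{f(x)-f(y)}{x-y},\qquad
K_\eta(x,y)=\frac{\eta^2}{(x-y)^2+\eta^2},
$$

$$
H_\eta(x)=\int\frac{x^2-y^2}{(x-y)^2+\eta^2}\,\rho(dy).
$$

**Lemma A.1.** *The functions $H_\eta$ are uniformly bounded and converge $\rho$-almost everywhere to a function $H$ as $\eta\to0$. The function $\xi:=1+\phi H$ vanishes at every atom of $\rho$. For every polynomial $f$,*

$$
\iint\partial f\,d\rho\,d\rho=\int fH\,d\rho. \tag{13}
$$

*Finally, $\int H^2d\rho=m_n$, and (6) holds.*

*Proof.* Equation (4) has degree $n+1\ge2$ in $w$, with a fixed leading coefficient. So $w$ is bounded for bounded $z$, and hence on the whole upper half-plane. It follows that $\rho$ has a density on $(0,\infty)$.

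As $z\to0$ along a non-real ray, $w\to\rho(\{0\})-1$. By (4), $\rho(\{0\})$ is either $0$ or $1-1/\phi$. Since $\rho$ is the limiting spectral law of matrices of rank at most $T$ (see A.3), we get $\rho(\{0\})=1-\kappa$.

Set $v(z)=1+2w(z)=\int\frac{z+y}{z-y}\rho(dy)$. For almost every $x>0$ it has a boundary value

$$
v(x+i0)=H(x)-2\pi i\,x\rho(x),
$$

which defines $H(x)$. Put $H(0)=-\kappa$. The identity

$$
H_\eta(x)=\operatorname{Re}v(x+i\eta)-\int K_\eta(x,y)\rho(dy)
$$

gives boundedness and convergence, including at $x=0$. If $0$ is an atom, then $\kappa=1/\phi$ and $\xi(0)=0$.

By symmetrization, $\iint\partial f\,(1-K_\eta)\,d\rho\,d\rho=\int fH_\eta\,d\rho$. Since $\partial f(0,0)=0$, letting $\eta\to0$ proves (13).

Next, integrate $v(z)^3/z$ along a keyhole contour around the positive axis. The bounded function $v$ tends to $1$ at infinity, and to $1-2\kappa$ at zero along non-real rays. Cauchy's theorem and dominated convergence give

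$$
1-(1-2\kappa)^3=2\int_0^\infty\big(3H^2\rho-4\pi^2x^2\rho^3\big)\,dx .
$$

The atom contributes $(1-\kappa)\kappa^2$ to $\int H^2d\rho$. Since

$$
\frac{1-(1-2\kappa)^3}{6}+(1-\kappa)\kappa^2=\kappa-\kappa^2+\frac{\kappa^3}3=m_\infty,
$$

we obtain $\int H^2d\rho=m_n$.

Taking $f(x)=x-1$ in (13) gives $1=\int(x-1)H\,d\rho\le\sqrt{n\phi\,m_n}$. This is the first bound in (6).

For the second, note that $\operatorname{Im}w<0$ when $\operatorname{Im}z>0$. With principal arguments,

$$
\arg z=\arg(1+w)-\arg w+n\arg(1+\phi w).
$$

Indeed, both sides are continuous, they agree modulo $2\pi$ by (4), and they have the same limit at $i\infty$. Hence $|\arg(1+\phi w)|\le\pi/n$.

Now take boundary values at a point $x$ of the support. If $|w|\le2$, then $|1+\phi w|\le1+2\phi$. Otherwise (4) gives $|1+\phi w|^n\le2x$. In both cases $|1+\phi w|\le4(1+\phi)$. Therefore

$$
x\rho(x)=\frac{|\operatorname{Im}w|}{\pi}\le\frac{4(1+1/\phi)}n .
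$$

Insert this in (5) and use $\int_0^\infty\rho(x)\,dx=\kappa$. ∎

### A.3. Recovering the First Generation from the Last

Start from $\Sigma_0=I$ and write $(W,S)=(\Sigma_1,\Sigma_n)$. This pair can be realized as

$$
W=W_1,\qquad S=W_1^{1/2}\cdots W_{n-1}^{1/2}\,W_n\,W_{n-1}^{1/2}\cdots W_1^{1/2},
$$

with independent standard Wishart matrices $W_j$. Their operator norms have bounded moments of all orders, and their square roots are asymptotically free by orthogonal invariance (Collins & Śniady, 2006). Thus, for every word $P$ in $W$ and $S$, the normalized trace $d^{-1}\operatorname{tr}P$ converges in every $L^q$, $q<\infty$, to a constant $\tau(P)$. The limiting spectral law of $S$ is $\rho$.

Let $\widehat W(S)=\mathbb E[W\mid S]$. The next lemma is the main step towards Theorem 4.2.

**Lemma A.2.** *For every polynomial $p$,*

$$
\limsup\frac1d\,\mathbb E\|\widehat W(S)-p(S)\|_F^2\le\int(\xi-p)^2\,d\rho .
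$$

*Proof.* **Integration by parts.** Let $B$ be symmetric. Started from $e^{sB}$, the pair $(\Sigma_1,\Sigma_n)$ has the law of

$$
(e^{sB/2}We^{sB/2},\;e^{sB/2}Se^{sB/2}).
$$

Its score at $s=0$ is $\frac T2\operatorname{tr}B(W-I)$. Take a word $P=M_1\cdots M_q$ with $q\ge1$ and $M_i\in\{W,S\}$. Differentiating the mean of $\operatorname{tr}BP$ in these two ways gives

$$
\frac T2\,\mathbb E\big[\operatorname{tr}B(W-I)\,\operatorname{tr}BP\big]
={\sum_{j=0}^q}{}'\;\mathbb E\operatorname{tr}\big(BM_1\cdots M_j\,B\,M_{j+1}\cdots M_q\big).
$$

The prime gives weight $1/2$ to $j=0$ and $j=q$. Sum over an orthonormal basis of symmetric matrices $B$, using

$$
\sum_B\operatorname{tr}(BUBV)=\tfrac12\big(\operatorname{tr}U\operatorname{tr}V+\operatorname{tr}U^\top V\big).
$$

After dividing by $d^2/2$, the limit is

$$
\tau\big((W-I)P\big)=\phi\,{\sum_{j=0}^q}{}'\;\tau(M_1\cdots M_j)\,\tau(M_{j+1}\cdots M_q). \tag{14}
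$$

For $P=f(S)$, equations (13) and (14) give

$$
\tau(Wf(S))=\int\xi f\,d\rho. \tag{15}
$$

For $P=f(S)Wg(S)$, each factor on the right of (14) contains $W$ at most once, so (15) evaluates it. We obtain

$$
\begin{aligned}
\tau\big(Wf(S)Wg(S)\big)=\int\xi fg\,d\rho+\phi\iint\Big[&\partial f(x,y)\,\xi(y)g(y)+f(x)\xi(x)\,\partial g(x,y)\\
&+f(x)g(y)\,\frac{\xi(x)+\xi(y)}2\Big]\rho(dx)\rho(dy).
\end{aligned}
$$

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $S$, chosen as functions of $S$. By linearity, every symmetric polynomial $K(x,y)$ satisfies

$$
\frac1d\,\mathbb E\sum_{i,j}K(\lambda_i,\lambda_j)(v_i^\top Wv_j)^2\to J(K), \tag{16}
$$

where

$$
J(K):=\int K(x,x)\xi(x)\,\rho(dx)+\phi\iint\xi(y)\Big[(x+y)\frac{K(x,y)-K(y,y)}{x-y}+K(x,y)\Big]\rho(dx)\rho(dy).
$$

**Isolating the diagonal.** Take $K(x,y)=u((x-y)^2)^2$, where $u$ is a polynomial with $u(0)=1$. Then $K\ge0$ and $K(x,x)=1$, so (16) implies

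$$
\limsup\frac1d\,\mathbb E\sum_i(v_i^\top Wv_i)^2\le J(K).
$$

On any compact square, $K_\eta$ is a $C^1$ limit of such kernels. The functional $J$ is $C^1$-continuous, because $\xi$ is bounded and $\rho$ has compact support. The bound therefore holds with

$$
J(K_\eta)=\int\xi\,(1+\phi H_\eta)\,d\rho+\phi\iint\xi(y)K_\eta(x,y)\,\rho(dx)\rho(dy).
$$

Let $\eta\to0$. The last term vanishes because $\xi$ is zero at atoms. By Lemma A.1,

$$
\limsup\frac1d\,\mathbb E\sum_i(v_i^\top Wv_i)^2\le\int\xi^2d\rho. \tag{17}
$$

**Conclusion.** By orthogonal invariance, we may choose $\widehat W$ so that $\widehat W(OSO^\top)=O\widehat W(S)O^\top$ for all orthogonal $O$. The reflections $I-2v_iv_i^\top$ fix $S$, so $\widehat W(S)$ is diagonal in the basis $(v_i)$. Jensen's inequality and (17) give

$$
\limsup d^{-1}\mathbb E\|\widehat W(S)\|_F^2\le\int\xi^2d\rho .
$$

By (15), $d^{-1}\mathbb E\operatorname{tr}\widehat W(S)p(S)\to\int\xi p\,d\rho$. Expanding the square proves the lemma. ∎

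### A.4. Proof of Theorem 4.2 (Exact Profile)

The bounds (6) are in Lemma A.1. By equivariance, take $\Sigma=I$ and $\Sigma'=e^\Delta$.

We may assume $\operatorname{tr}\Delta=0$. Indeed, replacing $\Delta$ by its traceless part changes the law of the first $T$ samples by $O(T(\operatorname{tr}\Delta)^2/d)=o(1)$ in Kullback–Leibler divergence, and it preserves (3).

**Likelihood ratios.** Let $\mathbb E_s$ denote expectation for the process started from $e^{s\Delta}$. Relative to $s=0$, the likelihood ratios of $(W,S)$ and of $S$ are

$$
\mathcal M_s=\exp\Big(-\frac T2\operatorname{tr}(e^{-s\Delta}-I)W\Big),\qquad \mathcal L_s=\mathbb E_0[\mathcal M_s\mid S].
$$

For $q\in\{-1,2\}$ and large $d$, uniformly over bounded $s$,

$$
\mathbb E_0\mathcal L_s^q\le\mathbb E_0\mathcal M_s^q=\det\big(I+q(e^{-s\Delta}-I)\big)^{-T/2}=e^{O(T\|\Delta\|_F^2)}=O(1). \tag{18}
$$

Put $S_s=e^{-s\Delta/2}Se^{-s\Delta/2}$. By Fubini's theorem and equivariance, $\log\mathcal L_s=\int_0^s\ell_t\,dt$, where

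$$
\ell_s=\mathbb E_s[\partial_s\log\mathcal M_s\mid S]=\frac T2\operatorname{tr}\Delta\widehat W(S_s).
$$

**Polynomial approximation of the score.** Fix a polynomial $p$ and set $Z_p(S)=\frac T2\operatorname{tr}\Delta p(S)$. Under $\mathbb E_0$, the matrix $R=\widehat W(S)-p(S)$ is orthogonally invariant. Traceless symmetric matrices form an irreducible representation of the orthogonal group, of dimension $(d-1)(d+2)/2$. Hence

$$
\mathbb E_s\big(\ell_s-Z_p(S_s)\big)^2=\frac{T^2}4\,\mathbb E_0(\operatorname{tr}\Delta R)^2\le\frac{T^2\|\Delta\|_F^2\,\mathbb E_0\|R\|_F^2}{2(d-1)(d+2)} .
$$

Combine this with Lemma A.2, Cauchy–Schwarz and (18) for $q=-1$. For every $s_0$ we get

$$
\limsup\;\sup_{|s|\le s_0}\mathbb E_0|\ell_s-Z_p(S_s)|\le C\|\xi-p\|_{L^2(\rho)}, \tag{19}
$$

where $C$ does not depend on $p$.

**Quadratic expansion.** Since $\|S\|_{op}=O_P(1)$, Taylor's formula gives, uniformly over bounded $s$,

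$$
Z_p(S_s)=Z_p(S)-\frac{sT}2\sum_{i,j}\partial p(\lambda_i,\lambda_j)(v_i^\top\Delta v_j)^2+O_P(T\|\Delta\|_F^3).
$$

The remainder is $O_P(d^{-1/2})$. The sum does not depend on the choice of eigenbasis, so under $\mathbb E_0$ we may take the basis to be Haar distributed and independent of the eigenvalues. Lemma C.1 and (13) then yield

$$
Z_p(S_s)=Z_p(S)-\frac{s\theta^2}{2\phi}\int pH\,d\rho+o_P(1).
$$

Integrate in $s$, apply (19), and let $p\to\xi$ in $L^2(\rho)$. By (13), $\int H\,d\rho=0$, so $\int\xi H\,d\rho=\phi m_n$. For every real $s$ we obtain

$$
\log\mathcal L_s=s\ell_0-\frac{s^2}2\cdot\frac{\theta^2m_n}2+o_P(1).
$$

Lemma C.2 and (18) complete the proof. ∎

## B. Proofs for Infinitely Many Generations

### B.1. The Density of a Flag

For a flag $F$, let $Q_j$ be a $d\times j$ matrix whose columns form an orthonormal basis of $F_j$, and put $\Pi_j=Q_jQ_j^\top$. Set $c_j=1$ for $j<k$ and $c_k=(d-k+1)/2$.

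**Lemma B.1.** *For $\Sigma\succ0$, the density of $\nu^k_\Sigma$ with respect to $\nu^k_I$ is*

$$
h_\Sigma(F)=(\det\Sigma)^{-k/2}\prod_{j=1}^k\det(Q_j^\top\Sigma^{-1}Q_j)^{-c_j}. \tag{20}
$$

*With $Z(F):=\sum_jc_j\Pi_j-\frac k2I$, and for $\|\Delta\|_F$ below an absolute constant,*

$$
\log h_{e^\Delta}(F)=\operatorname{tr}Z(F)\Delta-\frac12\sum_jc_j\|(I-\Pi_j)\Delta\Pi_j\|_F^2+O(d\|\Delta\|_F^3). \tag{21}
$$

*Proof.* Write the $d\times k$ sample matrix as $QR$, with $Q$ having orthonormal columns and $R$ upper triangular with positive diagonal. The Jacobian is $\prod_jR_{jj}^{d-j}$ (Muirhead, 1982). The density of $Q$ is thus proportional to

$$
(\det\Sigma)^{-k/2}\int e^{-\|UR\|_F^2/2}\prod_jR_{jj}^{d-j}\,dR,
$$

where $U^\top U=Q^\top\Sigma^{-1}Q$ and $U$ is upper triangular with positive diagonal.

The map $R\mapsto UR$ has Jacobian $\prod_jU_{jj}^{k-j+1}$. The integral is therefore a constant times $\prod_jU_{jj}^{-(d+k+1-2j)}$. Since $\det(Q_j^\top\Sigma^{-1}Q_j)=\prod_{i\le j}U_{ii}^2$, this proves (20).

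For (21), use $\sum_jc_j\le d$ and the power series expansion

$$
\log\det(Q_j^\top e^{-\Delta}Q_j)=-\operatorname{tr}\Pi_j\Delta+\tfrac12\operatorname{tr}\Pi_j\Delta^2-\tfrac12\operatorname{tr}(\Pi_j\Delta\Pi_j\Delta)+O(\|\Delta\|_F^3).\qquad∎
$$

### B.2. Triangular Walks That Forget

Let $\mathcal B$ be the group of lower-triangular $d\times d$ matrices with positive diagonal.

**Lemma B.2.** *Let $B,B_1,B_2,\dots$ be i.i.d. elements of $\mathcal B$ with a density. Suppose that the variables $\log B_{ii}$ are independent, have log-concave densities, and have means strictly increasing in $i$. Put $L_n=B_1\cdots B_n$. Then, for every $g\in\mathcal B$,*

$$
\beta_n(g):=\mathrm{TV}\big(\operatorname{Law}(gL_n),\operatorname{Law}(L_n)\big)\to0 .
$$

*Proof.* The sequence $\beta_n(g)$ decreases to a limit $\beta(g)$, which has three properties.

1. $\beta(gg')\le\beta(g)+\beta(g')$, by the triangle inequality.
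2. $\beta(g)\le\beta_1(g)\to0$ as $g\to I$, by continuity of translations in $L^1$.
3. $\beta(g)\le\mathbb E\,\beta(L_m^{-1}gL_m')$ for any coupling of two copies $L_m,L_m'$ of the $m$-step product. To see this, condition on the pair and let the number of remaining steps tend to infinity.

For $1\le r\le d$, let $\mathcal N_r$ be the normal subgroup of matrices $I+X$ with $X_{ij}=0$ unless $i-j\ge r$. We show by downward induction that $\beta$ vanishes on $\mathcal N_r$. This is clear for $\mathcal N_d=\{I\}$.

Let $g\in\mathcal N_r$. For $i-j=r$, the $(i,j)$ entry of $L_m^{-1}gL_m$ equals $g_{ij}(L_m)_{jj}/(L_m)_{ii}$. It tends to zero almost surely, by the law of large numbers. Hence $L_m^{-1}gL_m=a_mb_m$, where $a_m\to I$ is the identity plus this subdiagonal, and $b_m\in\mathcal N_{r+1}$. The three properties and the induction hypothesis give $\beta(g)\le\mathbb E\beta(a_m)\to0$.

Now let $g\in\mathcal B$ be arbitrary. The variables $\log(L_m)_{ii}$ are independent and log-concave, with variances tending to infinity. Their densities are therefore unimodal with maxima tending to zero, so a fixed shift changes their joint law by $o(1)$ in total variation. We can thus couple $L_m$ and $L'_m$ so that $L_m$ and $gL_m'$ have the same diagonal with probability $1-o(1)$. On that event $L_m^{-1}gL_m'\in\mathcal N_1$, and property 3 gives $\beta(g)=0$. ∎

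We also use Bartlett's decomposition (Muirhead, 1982). For $T\ge d$, a standard Wishart matrix is $BB^\top$, where $B\in\mathcal B$ has independent entries with

$$
TB_{ii}^2\sim\chi^2_{T-i+1},\qquad B_{ij}\sim N(0,1/T)\quad(i>j). \tag{22}
$$

The variable $\log\chi^2_\nu$ has a log-concave density and mean $\log2+\psi(\nu/2)$, where $\psi$ is the digamma function. In (22) these means decrease with $i$, so Lemma B.2 does not apply directly. Conditioning on the flag will reverse their order.

### B.3. Proof of Theorem 5.1

**Part (a).** For $\Sigma=I$, the flag drawn from $\mathcal K(I)$ has an orthogonally invariant law. The orthogonal group acts transitively on flags, so this law is $\nu^k_I$. Applying $\Sigma^{1/2}$ and using equivariance gives the general case.

**Part (b) for $T\ge d$.** Define

$$
Q^n_{\Sigma,F}(dS)=\frac{h_S(F)}{h_\Sigma(F)}\,P^n_\Sigma(dS).
$$

Since $\int h_S\,d\nu^d_I=1$, we have

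$$
P^n_\Sigma=\int Q^n_{\Sigma,F}\,\nu^d_\Sigma(dF). \tag{23}
$$

Fix $F$, and choose orthonormal coordinates in which $F_j=\operatorname{span}(e_{d-j+1},\dots,e_d)$. For $L\in\mathcal B$, formula (20) becomes

$$
h_{LL^\top}(F)=\prod_{i=1}^dL_{ii}^{\,2i-d-1},
$$

which is multiplicative in $L$.

Under $P^n_\Sigma$, the Cholesky factor of $\Sigma_n$ is $L_0B_1\cdots B_n$, where $\Sigma=L_0L_0^\top$ and the $B_j$ are independent copies of (22). The measure $Q^n_{\Sigma,F}$ therefore reweights each $B_j$ separately, by $\prod_i(B_j)_{ii}^{2i-d-1}$. This changes the degrees of freedom in (22) from $T-i+1$ to $T-d+i$. The total mass remains one, because the exponents sum to zero and the two lists of degrees of freedom are permutations of each other.

Lemma B.2 applies to the reweighted increments and gives $\mathrm{TV}(Q^n_{\Sigma,F},Q^n_{I,F})\to0$ for every $F$. Let $\mathcal S_n(F)\sim Q^n_{I,F}$. Then (23) and dominated convergence prove (b).

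**Part (b) for $T<d$.** All generations from the first onwards have the same range $V$, of dimension $T$. Given $\Sigma_1$, they follow process (2) inside $V$. A flag drawn from $\Sigma_1$ determines $V=F_T$.

Let $\mathcal S_n(F)$ be the simulator above for $n-1$ generations, constructed inside $F_T$. Conditionally on $\Sigma_1$, its error tends to zero when $F\sim\nu^T_{\Sigma_1}$. Now average over $\Sigma_1$. By (a), $F$ has marginal law $\nu^T_\Sigma$, which proves (b).

**Consequences.** Part (a) and post-processing show that the middle term of (7) is a lower bound for the other two. Part (b) shows that it is an upper bound for the limit, since $\delta_\varepsilon$ is continuous in total variation. Each $P^n$ is itself an admissible $\mathcal K$, so (7) follows.

Finally, by (20) with $k=1$, the line $F_1=\mathbb Rq$, $\|q\|=1$, has density proportional to $(q^\top\Sigma^{-1}q)^{-d/2}$. This determines $\Sigma$ up to scale. ∎

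### B.4. Proof of Corollary 5.2

As in A.4, take $\Sigma=I$ and $\operatorname{tr}\Delta=0$. The flag is a function of $k\le T$ Gaussian samples, so $h_{e^{s\Delta}}$ has bounded second moment under $\nu^k_I$, as in (18).

Under $\nu^k_I$, the flag is spanned by the leading columns of a Haar matrix. Lemma C.1 gives

$$
\sum_jc_j\|(I-\Pi_j)\Delta\Pi_j\|_F^2=\frac{\|\Delta\|_F^2}{d^2}\sum_jc_j\,j(d-j)+o_P(1).
$$

The right side converges to

$$
\theta^2\Big[\frac{\kappa^2}2-\frac{\kappa^3}3+\frac{\kappa(1-\kappa)^2}2\Big]=\frac{\theta^2m_\infty}2 .
$$

Expansion (21), applied to $s\Delta$, and Lemma C.2 prove the first claim.

If $n\to\infty$, the profile of generation $n$ eventually lies between that of the flag and that of any fixed generation $n_0$. Apply Theorem 4.2 and let $n_0\to\infty$, using (6). ∎

### B.5. Proof of Theorem 5.3

The matrix $Z(F)$ of Lemma B.1 has eigenvalues $(d+1-2i)/2$ for $i\le k$, and $-k/2$ with multiplicity $d-k$. It is therefore traceless, with

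$$
\|Z(F)\|_{op}\le\frac d2,\qquad \zeta^2:=\|Z(F)\|_F^2=\frac{kd(d-k)}4+\frac{k^3-k}{12}\ge\frac{kd^2}{16}.
$$

Run $\mathcal A$ on independent $N(0,\Sigma)$ records. If the output has rank at least $k$, draw a flag $F$ from it and put $Z=Z(F)$. Otherwise put $Z=0$. By the argument for Theorem 5.1(a), the first event has a probability $p\ge1/2$ that does not depend on $\Sigma$, and conditionally on it $F\sim\nu^k_\Sigma$.

**Correlation with the records.** For symmetric $B$, differentiate the mean of $\operatorname{tr}ZB$ along $\Sigma=e^{sB}$ at $s=0$. Using (21) on one side and the Gaussian score on the other gives

$$
p\int(\operatorname{tr}Z(F)B)^2\,\nu^k_I(dF)=\frac12\sum_{i=1}^N\mathbb E\big[\operatorname{tr}ZB\;\operatorname{tr}(x_ix_i^\top-I)B\big].
$$

Summing over an orthonormal basis of symmetric matrices yields, for standard Gaussian records,

$$
\sum_{i=1}^N\mathbb E\,x_i^\top Zx_i=2p\zeta^2\ge\zeta^2. \tag{24}
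$$

**Privacy limits the correlation.** Fix $i$. Let $P$ be the law of $(x_i,Z)$. Let $Q$ be the law of $(x_i,Z')$, where $Z'$ is computed after replacing $x_i$ by an independent copy. Privacy gives $\delta_\varepsilon(P,Q)\le\delta$.

For $f(x,Z)=x^\top Zx$ we have $\mathbb E_Qf=0$ and $\mathbb E_Qf^2\le2\zeta^2$. Thus $\mathbb E_Qf_+=\mathbb E_Qf_-\le\zeta/\sqrt2$. With $\sigma_1=(P-e^\varepsilon Q)_+$ and $\sigma_2=(Q-e^\varepsilon P)_+$,

$$
\mathbb E_Pf\le(e^\varepsilon-e^{-\varepsilon})\frac{\zeta}{\sqrt2}+\int|f|\,d(\sigma_1+\sigma_2).
$$

Each $\sigma_j$ has mass $\delta'\le\delta$, and its $x$-marginal is dominated by $N(0,I)$. Since $\mathbb Ee^{\|x\|^2/4}=2^{d/2}$, Jensen's inequality gives

$$
\int\|x\|^2d\sigma_j\le4\delta'\log\frac{2^{d/2}}{\delta'}\le4d\,\delta\log\frac e\delta\le4\varepsilon .
$$

Using $|f|\le d\|x\|^2/2$ and $d\le4\zeta$, we get $\mathbb E_Pf\le2\varepsilon\zeta+4d\varepsilon\le18\varepsilon\zeta$. By (24),

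$$
N\ge\frac{\zeta}{18\varepsilon}\ge\frac{d\sqrt k}{72\varepsilon}.\qquad∎
$$

### B.6. Proof of Theorem 5.4

Under learner (8), the Cholesky factor evolves as $L_j=L_{j-1}B_jC$, with $B_j$ as in (22). Put $t_i=(T-i+1)/2>1$. Then

$$
2\,\mathbb E\log(BC)_{ii}=\psi(t_i)-\log(t_i-1).
$$

Since $\psi'(t)=\sum_{j\ge0}(t+j)^{-2}<1/(t-1)$, this expression is strictly decreasing in $t_i$, and hence strictly increasing in $i$. Apply Lemma B.2 with $g=L_0^{-1}L_0'$, where $L_0,L_0'$ are the Cholesky factors of $\Sigma,\Sigma'$. ∎

## C. Auxiliary Lemmas

**Lemma C.1.** *Let $\Delta$ be traceless and symmetric, let $V$ be Haar orthogonal, and let $|a_{ij}|\le a$ be deterministic. Then, as $d\to\infty$,*

$$
\Big\|\sum_{i,j}a_{ij}(V^\top\Delta V)_{ij}^2-\frac{\|\Delta\|_F^2}{d^2}\sum_{i,j}a_{ij}\Big\|_{L^2}\lesssim\frac{a\|\Delta\|_F^2}{\sqrt d}.
$$

*Proof.* The fourth moments of a uniform unit vector give

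$$
\mathbb E(V^\top\Delta V)_{ii}^2=\frac{2\|\Delta\|_F^2}{d(d+2)}.
$$

The squared entries sum to $\|\Delta\|_F^2$, so by symmetry each off-diagonal entry has second moment $\|\Delta\|_F^2/((d-1)(d+2))$. The mean of the sum is thus within $O(a\|\Delta\|_F^2/d)$ of the stated value.

The sum is unchanged by sign changes of columns, so we may take $V\in SO(d)$. It is $4a\|\Delta\|_F^2$-Lipschitz in the Frobenius norm. An $L$-Lipschitz function on $SO(d)$ has variance $O(L^2/d)$ (Meckes, 2019, Chapter 5), which completes the proof. ∎

The last lemma is a standard argument from the theory of local asymptotic normality.

**Lemma C.2.** *For each $d$, let $(P_s)_{s\in\mathbb R}$ be laws with likelihood ratios $\mathcal L_s=dP_s/dP_0$. Suppose that there are statistics $\ell$ and a constant $\mu>0$ such that, for every $s$, as $d\to\infty$,*

$$
\mathbb E_0\mathcal L_s^2=O(1),\qquad \log\mathcal L_s=s\ell-s^2\mu^2/2+o_{P_0}(1).
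$$

*Then $\delta_\varepsilon(P_0,P_1)\to G_\mu(\varepsilon)$ for every $\varepsilon\ge0$.*

*Proof.* Markov's inequality for $\mathcal L_1$ and $\mathcal L_{-1}$ shows that $\ell$ is tight. By uniform integrability, any subsequential limit $\ell_*$ satisfies $\mathbb Ee^{s\ell_*-s^2\mu^2/2}=1$ for all $s$. Hence $\ell$ converges in law to $N(0,\mu^2)$.

Using uniform integrability again, $\mathbb E_0(\mathcal L_1-e^\varepsilon)_+$ and $\mathbb E_0(1-e^\varepsilon\mathcal L_1)_+$ both converge to $G_\mu(\varepsilon)$. Their maximum is $\delta_\varepsilon(P_0,P_1)$. ∎
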